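# Least Coupling Gain of the Linear Distributed Observer over Unknown Switching Leader-Rooted Networks: A Threshold at Weight Ratio e

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the coupling gain of the standard linear distributed observer must be when the leader is exponentially unstable and the network is unknown and switches arbitrarily. Every graph is assumed to contain a spanning tree rooted at the leader, and its nonzero Laplacian entries, diagonal included, have moduli in $[\varepsilon_1,\varepsilon_2]$. The answer changes at $\kappa=\varepsilon_2/\varepsilon_1=\mathrm e$. For $\kappa<\mathrm e$, the least gain is determined up to absolute constants, and it exceeds the gain for the worst fixed graph by a factor exponential in the number $N$ of followers. For unit-weight spanning trees this factor is $\Theta(\mathrm e^{N/\mathrm e})$. For $\kappa\ge\mathrm e$, the two gains are equal for every $N$. If every follower always stays within a fixed number $\ell\ge2$ of hops from the leader, the least gain is $\Theta(N^{\ell-1})$ for each fixed $\kappa$, although for fixed graphs it does not depend on $N$. Finally, the exponential gap is shown to survive a dwell time of $o(N)$ coupling time constants and to disappear at $4N$.

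**Index Terms.** Cooperative output regulation, distributed observer, unknown network topology, switching network, coupling gain, lower bound.

## I. INTRODUCTION

Cooperative output regulation asks a group of followers to track references and reject disturbances generated by a leader that only some of them can observe. The usual solution gives each follower a distributed observer of the leader. This was done for fixed networks in [1] and for switching networks in [2]. Exponentially unstable leaders were recently treated in [3] for jointly connected networks with undirected follower graphs. For an unstable leader the coupling gain $\mu$ must be large enough, and the required size depends on the network.

When the network is unknown, the gain has to be chosen from coarse information. Spectral estimates suitable for this purpose appear in [4] and [5]. In their data-driven design, Ren, Hao, Sun, Wang and Chen [6] assume only a leader-rooted spanning tree and bounds $\varepsilon_1,\varepsilon_2$ on the nonzero Laplacian entries. They show that

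$$\mu>\frac{\alpha}{\varepsilon_1}\,N(2\kappa)^{N-1},\qquad \kappa=\frac{\varepsilon_2}{\varepsilon_1},\tag{1}$$

suffices for every fixed graph, where $\alpha$ is the growth rate of the leader. They also simulate a change of topology, which their eigenvalue argument does not cover. Since an unknown network can seldom be certified to be constant, it is natural to ask whether (1) remains valid under switching and how far it can then be lowered.

Exponential convergence of continuous-time consensus over switching digraphs was proved in [7], and discrete-time worst-case rates were estimated in [8]. The closest sharp result is due to Angeli and Bliman [9]. They obtain a tight discrete-time rate when all the graphs respect one time-invariant layering of the agents. That rate depends on the number of layers and not on the number of agents, and its continuous-time form settles the fixed-graph problem (Proposition 1 below). It does not apply when followers can exchange places in the hierarchy. In discrete time, cyclic relabeling of a star is known to make random walks and equal-neighbor averaging exponentially slow [10], [11].

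This paper treats arbitrary switching within the graph class of [6], for the observer with one constant gain and $\alpha>0$. There are three contributions.

- For $\kappa<\mathrm e$, the least gain is shown to lie between $\beta^N/52$ and $4\beta^N$, in units of $\alpha/\varepsilon_1$, for an explicit $\beta=\beta(\kappa)$. This is exponentially more than any fixed graph requires. The threshold $\mathrm e$ is exact, since for $\kappa\ge\mathrm e$ switching requires no additional gain. In particular, (1) is valid under switching, and the best possible replacement for its base $2\kappa$ is found for every $\kappa\ge1$.
- Two-sided bounds are given when every graph has depth at most $\ell$. For fixed $\ell$ and $\kappa$ the least gain is $\Theta(N^{\ell-1})$, and its leading constant is determined for $\kappa\ge2$. Thus the independence of $N$ in [9] is lost once the layering may change.
- For $\kappa<\mathrm e$, the dwell time needed to remove the exponential gap is shown to be of order $N$, in units of $1/(\mu\varepsilon_1)$.

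Section II collects preliminaries, and Section III states the problem. Section IV contains the results and their proofs. Section V evaluates the bounds, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The all-ones vector is $\mathbf 1$, and $\otimes$ is the Kronecker product. Inequalities between vectors or matrices are entrywise. The norm $\|A\|$ is the maximum absolute row sum, so $\|A\otimes B\|=\|A\|\|B\|$. The smallest real part of an eigenvalue of $A$ is $\lambda_{\min}(A)$. Euler's number is written $\mathrm e$.

### B. Graph Theory

The leader is node $0$ and the followers are $1,\dots,N$, where $N\ge2$. Follower $i$ *listens to* node $j\ne i$ with weight $a_{ij}$ if $a_{ij}>0$, and $a_{ij}=0$ otherwise. The leader listens to nobody. The in-degree of follower $i$ is $d_i=\sum_{j=0}^Na_{ij}$. The Laplacian $\mathcal L$ has entries $\mathcal L_{ii}=d_i$ and $\mathcal L_{ij}=-a_{ij}$. Deleting the leader's row and column gives a matrix $H$ with

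$$(Hw)_i=\sum_{j=0}^Na_{ij}(w_i-w_j),\qquad w_0:=0.\tag{2}$$

Suppose that the graph contains a spanning tree rooted at the leader. *Layer* $k$ is the set of nodes at directed distance $k$ from the leader, and the *depth* is the largest such distance. Each follower in layer $k$ listens to some node in layer $k-1$. One such node is fixed and called its *parent* $\pi(i)$.

### C. Positive Systems

Let $H(t)$ be piecewise constant and of the form (2), and let $\Phi(t,s)$ be the transition matrix of $\dot z=-H(t)z$. For $t\ge s$, one has $\Phi(t,s)\ge0$ and $\|\Phi(t,s)\|\le1$. Variation of constants gives the usual comparison principle: if a piecewise smooth $y$ satisfies $\dot y\le-Hy$ and its entries jump only downward, then $y(t)\le\Phi(t,0)y(0)$. For constant $H$ it gives

$$Hw\le\lambda w\ \Rightarrow\ \mathrm e^{-Ht}w\ge\mathrm e^{-\lambda t}w,\qquad Hw\ge\lambda w\ \Rightarrow\ \mathrm e^{-Ht}w\le\mathrm e^{-\lambda t}w.\tag{3}$$

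In the second case, $\lambda_{\min}(H)\ge\lambda$ if all entries of $w$ are positive.

## III. PROBLEM FORMULATION

Consider the exosystem $\dot v=Sv$ and the followers

$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iu_i+F_iv.$$

The controller of [1], [6] is

$$u_i=K_{1i}x_i+K_{2i}\eta_i,\qquad \dot\eta_i=S\eta_i+\mu\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),\tag{4}$$

where $\eta_0=v$ and $\mu>0$. The graph is piecewise constant, with finitely many switches in each bounded interval.

*Assumption 1.* Each $A_i+B_iK_{1i}$ is Hurwitz, and $K_{2i}=\Gamma_i-K_{1i}\Pi_i$, where $\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i$ and $0=C_i\Pi_i+D_i\Gamma_i+F_i$.

*Assumption 2.* The largest real part $\alpha$ of an eigenvalue of $S$ is positive.

*Assumption 3.* At every time, the graph contains a spanning tree rooted at the leader and has depth at most $\ell$, where $2\le\ell\le N$.

*Assumption 4.* At every time, each nonzero entry of $\mathcal L$ has modulus in $[\varepsilon_1,\varepsilon_2]$, where $\varepsilon_1>0$.

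*Remark 1.* The gains in Assumption 1 may come from a model or, as in [6], from data. The choice $\ell=N$ places no restriction on the depth and gives exactly the graphs of [6]. As in [6], Assumption 4 covers the diagonal, so it bounds the in-degrees.

From now on all weights are divided by $\varepsilon_1$. Thus every nonzero $a_{ij}$ is at least $1$, and $d_i\le\kappa$. Let $\mathcal H$ be the resulting set of matrices $H$. A *signal* is a piecewise constant function $H(t)$ with values in $\mathcal H$. If $\kappa<2$, each follower listens to exactly one node, so every graph is a tree.

**Definition 1.** The *normalized least gains* are $\gamma_{\rm fix}=\sup_{H\in\mathcal H}1/\lambda_{\min}(H)$ and

$$\gamma_{\rm sw}=\inf\Big\{\gamma>0:\ \sup_{\text{signals}}\ \sup_{t\ge0}\ \mathrm e^{t/\gamma}\|\Phi(t,0)\|<\infty\Big\}.$$

Constant signals are allowed, so $\gamma_{\rm sw}\ge\gamma_{\rm fix}$. Controller (4) is said to *solve the regulation problem under switching* if the dynamics of $\tilde x_i=x_i-\Pi_iv$ and $\tilde\eta_i=\eta_i-v$ are exponentially stable, with constants independent of the signal. The next lemma relates this property to $\gamma_{\rm sw}$.

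**Lemma 1.** *Under Assumptions 1–4, controller (4) solves the regulation problem under switching if and only if $\mu>\alpha\gamma_{\rm sw}/\varepsilon_1$. In that case every $e_i(t)$ tends to zero.*

*Proof.* Assumption 1 gives

$$\dot{\tilde x}_i=(A_i+B_iK_{1i})\tilde x_i+B_iK_{2i}\tilde\eta_i,\qquad e_i=(C_i+D_iK_{1i})\tilde x_i+D_iK_{2i}\tilde\eta_i.$$

Hence only the stability of $\dot{\tilde\eta}=(I\otimes S-\mu\varepsilon_1H(t)\otimes I)\tilde\eta$ is at issue. Its transition matrix is $\Phi(\mu\varepsilon_1t,0)\otimes\mathrm e^{St}$, where $\Phi$ belongs to the time-rescaled signal. This decays uniformly and exponentially if $\mu\varepsilon_1>\alpha\gamma_{\rm sw}$. Conversely, $\|\mathrm e^{St}\|\ge\mathrm e^{\alpha t}$, so uniform decay at a rate $\epsilon>0$ implies $\gamma_{\rm sw}\le\mu\varepsilon_1/(\alpha+\epsilon)$. ∎

**Problem 1.** Determine $\gamma_{\rm sw}$ in terms of $N$, $\ell$ and $\kappa$, and decide when it exceeds $\gamma_{\rm fix}$.

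## IV. MAIN RESULT

The fixed topology case is recorded first as a baseline. Arbitrary switching is treated next, and switching with a dwell time last.

### A. Fixed topology case

Let $\kappa\ge2$ and $P_\ell(r)=(\kappa-r)r^\ell-(\kappa-1)$. This polynomial vanishes at $1$, increases on $[1,\ell\kappa/(\ell+1)]$, decreases afterwards, and is negative at $\kappa$. It therefore has a unique root $r_\ell\in(1,\kappa)$. With $\lambda_\ell=\kappa-r_\ell$,

$$\frac1{\lambda_\ell}=\frac{r_\ell^{\,\ell}}{\kappa-1}=1+r_\ell+\dots+r_\ell^{\,\ell-1}\ge\ell.\tag{5}$$

The following proposition is essentially the continuous-time form of [9, Theorems 3 and 4] and is not claimed as new.

**Proposition 1.** *Under Assumptions 3–4, $\gamma_{\rm fix}=1$ if $\kappa<2$. If $\kappa\ge2$, then $\gamma_{\rm fix}=1/\lambda_\ell$, and $\kappa^{\ell-1}\le\gamma_{\rm fix}\le2\kappa^{\ell-1}$.*

*Proof.* If $\kappa<2$, ordering the followers by layer makes $H$ triangular with diagonal entries at least $1$. Unit weights give equality.

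Let $\kappa\ge2$ and $r=r_\ell$, and put $w_i=1-r^{-k}$ on layer $k$. Separating one unit of weight on the parent edge in (2) gives

$$(Hw)_i\ge(r-1)r^{-k}+(\kappa-1)(r^{-\ell}-r^{-k})=\lambda_\ell w_i.$$

Thus $\lambda_{\min}(H)\ge\lambda_\ell$. Equality holds in every row for the following graph. Each follower $i<\ell$ listens to $i-1$ with weight $1$ and to $N$ with weight $\kappa-1$. Each follower $i\ge\ell$ listens to $\ell-1$ with weight $1$.

Finally, $r^\ell\le\kappa^\ell$, while Bernoulli's inequality and (5) give $r^\ell\ge\kappa^\ell(1-\ell\lambda_\ell/\kappa)\ge\kappa^{\ell-1}(\kappa-1)$. Substitution in (5) yields the two estimates. ∎

### B. Switching topology case

Set

$$m=\ell-1,\qquad \nu=\begin{cases}1,&\kappa<2,\\ \kappa,&\kappa\ge2,\end{cases}\qquad b=\kappa-\nu\in[0,1).$$

Thus $\nu$ is the largest in-degree of a follower that has an incoming edge of weight exactly $1$. Let $c_*$ be the unique positive solution of

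$$c_*\ln c_*=c_*+b.$$

Then $\mathrm e\le c_*<3.6$, with $c_*=\mathrm e$ when $\kappa=1$ or $\kappa\ge2$. Define

$$\beta=\mathrm e^{\kappa/c_*},\qquad \chi_*=\frac{\kappa N}{c_*+b},\qquad \chi=\min\{m,\chi_*\},\qquad c=\frac{\kappa N}{\chi}-b.\tag{6}$$

Note that $c\ge c_*$ and $\beta^N=c_*^{\chi_*}$.

#### 1) Sufficient gains

For $H\in\mathcal H$ and a probability vector $q\in\mathbb R^N$ with positive entries, define

$$\omega=\sum_{i=1}^Na_{i0}q_i,\qquad \sigma=\sum_{i=1}^N\sigma_i,\qquad \sigma_i=\kappa-d_i+\sum_{j=1}^Na_{ij}\frac{q_i}{q_j}\ge0.$$

The next lemma shows that $\omega$ is an instantaneous decay rate and that $\sigma$ is bounded on average. The sum of ratios in $\sigma$ is that of the Donsker–Varadhan formula [12] with uniform weights. Products of coordinates were used to estimate Lyapunov exponents of cooperative systems from below in [13].

**Lemma 2.** *Fix a signal and $T>0$. Let $p(t)=\Phi(T,T-t)^{\mathsf T}\mathbf 1$ and $q=p/(\mathbf 1^{\mathsf T}p)$. Let $\bar\omega$ and $\bar\sigma$ be the averages over $[0,T]$ of $\omega$ and $\sigma$, evaluated at $(H(T-t),q(t))$. Then*

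$$\|\Phi(T,0)\|\le N\mathrm e^{-\bar\omega T},\qquad \bar\sigma+N\bar\omega\le\kappa N.\tag{7}$$

*Proof.* One has $p(0)=\mathbf 1$ and $\dot p_j=\sum_{i=1}^Na_{ij}p_i-d_jp_j$, so $p_j(t)\ge\mathrm e^{-\kappa t}>0$. The sum $M=\mathbf 1^{\mathsf T}p$ satisfies $\dot M=-\omega M$. Hence $M(T)=N\mathrm e^{-\bar\omega T}$. Since $M(T)$ is the sum of all entries of $\Phi(T,0)$, the first inequality follows.

Next, $\frac{d}{dt}\sum_j\ln p_j=\sigma-\kappa N$. Integration and the arithmetic–geometric mean (AM–GM) inequality give

$$T(\bar\sigma-\kappa N)=\sum_{j=1}^N\ln p_j(T)\le N\ln\frac{M(T)}N=-N\bar\omega T.\qquad∎$$

It remains to show that a small $\omega$ forces a large $\sigma$. This is a statement about one graph at a time.

**Lemma 3.** *Let $H\in\mathcal H$ have depth $h$. Let $Q_k$ be the sum of $q_i$ over layer $k$, and put $\xi_k=Q_{k+1}/Q_k$ and $\varphi(\xi)=\xi+b\min\{\xi,1\}$. Then*

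$$\frac1\omega\le1+\xi_1+\xi_1\xi_2+\dots+\xi_1\cdots\xi_{h-1},\qquad \sum_{k=1}^{h-1}\varphi(\xi_k)\le\sigma.\tag{8}$$

*Proof.* The right side of the first inequality equals $1/Q_1$, and $\omega\ge Q_1$.

For the second, let $i$ lie in layer $k+1$, where $k\ge1$, and put $y=q_i/Q_k\le q_i/q_{\pi(i)}$. If $\kappa\ge2$, then $\sigma_i\ge y=\varphi(y)$. If $\kappa<2$, the parent edge has weight $d_i\in[1,\kappa]$, so

$$\sigma_i\ge\kappa-d_i+d_iy\ge\min\{y+\kappa-1,\ \kappa y\}=\varphi(y).$$

The function $\varphi$ is subadditive. Hence the $\sigma_i$ in layer $k+1$ sum to at least $\varphi(\xi_k)$. ∎

The two lemmas yield gains that are sufficient for every signal.

**Theorem 1.** *Under Assumptions 3–4, every signal satisfies $\|\Phi(t,0)\|\le N\mathrm e^{-t/\bar\gamma}$, where*

$$\bar\gamma=\min\Big\{\Big(1+\frac{\kappa N}m\Big)^m,\ 4c^{\chi},\ 4\beta^N\Big\}.\tag{9}$$

*In particular, $\gamma_{\rm sw}\le\bar\gamma$.*

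*Proof.* By (7), it suffices to show $1/\bar\omega\le\bar\gamma$, and it is known that $\bar\sigma\le\kappa N$.

Since $h-1\le m$, (8) and AM–GM give $1/\omega\le\prod_k(1+\xi_k)\le(1+\sigma/m)^m$. The function $(1+\sigma/m)^{-m}$ is convex and decreasing in $\sigma$. Jensen's inequality therefore gives the first bound.

For the other two, fix $\zeta\ge c_*$ and put

$$\theta=\zeta\mathrm e^{-1-b/\zeta},\qquad f(\xi)=\theta\,\mathrm e^{\varphi(\xi)/\zeta}.$$

The number $\theta$ increases with $\zeta$ and equals $1$ at $\zeta=c_*$. Since $1+b/\zeta\le1+1/\mathrm e<\ln4$,

$$f(\xi)\ge\theta(1+\xi/\zeta)\ge1+\xi/4.$$

Also $f(\xi)\ge\xi$. This is now clear for $\xi\le1$, and for $\xi\ge1$ one has $f(\xi)=\zeta\mathrm e^{\xi/\zeta-1}\ge\xi$.

Define $y_h=1$ and $y_k=1+\xi_ky_{k+1}$. The two estimates on $f$ imply

$$y_k+3=(4+\xi_k)+\xi_k(y_{k+1}-1)\le f(\xi_k)(y_{k+1}+3).$$

By (8), it follows that $1/\omega\le y_1\le4\theta^m\mathrm e^{\sigma/\zeta}$. Jensen's inequality then gives

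$$1/\bar\omega\le4\theta^m\mathrm e^{\kappa N/\zeta}.$$

For $\zeta=c_*$, the right side is $4\beta^N$, which equals $4c^\chi$ when $\chi=\chi_*$. When $\chi=m$, take $\zeta=c$. Then $\kappa N=m(c+b)$, and the right side is $4c^m$. ∎

*Remark 2.* For $\ell=N$, the first term of (9) is at most $\kappa^{N-1}(2+\frac1{N-1})^{N-1}\le\sqrt{\mathrm e}\,(2\kappa)^{N-1}$. Hence the gain (1) of [6] is valid under arbitrary switching.

#### 2) Necessary gains

Two kinds of periodic signals are used. The first is standard fast switching.

**Lemma 4.** *Let $\bar H$ be the average of $H_1,\dots,H_n\in\mathcal H$. If $\bar Hw\le\delta w$ for some $\delta>0$ and some nonzero $w\ge0$, then $\gamma_{\rm sw}\ge1/\delta$. Moreover, $\gamma_{\rm sw}\ge N$ always holds.*

*Proof.* By (3), the spectral radius of $\mathrm e^{-\bar H}$ is at least $\mathrm e^{-\delta}$. By the Lie product formula, $\mathrm e^{-\bar H}$ is a limit of matrices $\Phi(1,0)$ of signals with period $1$. Each of these has spectral radius at most $\mathrm e^{-1/\gamma_{\rm sw}}$. Continuity of the spectral radius proves the first claim.

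For the second, let $H_j$ describe the unit-weight tree in which follower $j$ listens to the leader and all other followers listen to $j$. The average of $H_1,\dots,H_N$ satisfies $\bar H\mathbf 1=\mathbf 1/N$. ∎

The second kind is the main construction. Followers move along a path toward the leader. On arrival they leave the path and listen to its far end until they have lost what they learned, and then they rejoin it at that end. The idea of cycling the roles of the nodes comes from the rotating star of [10]. Here the length of the path and the speed of rotation are tuned to match Theorem 1.

**Lemma 5.** *Let $s\ge1$ and $J$ be integers with $2s-1\le J\le m$. Let $r>1$ satisfy $r\ge\nu$, and suppose that*

$$\delta=\kappa r^{2s-1-J},\qquad J(r+b)\le(\kappa-\delta)N.\tag{10}$$

*Put $\tau=s\ln r/(r-\nu+\delta)$. Then there is a periodic signal, switching only at multiples of $\tau$, such that*

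$$\|\Phi(t,0)\|\ge(1-1/r)\,\mathrm e^{-\delta t},\qquad t=0,\tau,2\tau,\dots$$

*Proof.* Put $k=J-s+1$ and $n=\lfloor(N-k)/s\rfloor$. Then $k\ge s$ and $sn\ge N-J\ge1$. Also $\delta<\kappa$ by (10).

*The graphs.* Divide the followers into path positions $1,\dots,k$, waiting blocks $1,\dots,n$ of $s$ followers each, and fewer than $s$ spare followers. The leader has position $0$. The edges are as follows.

- Position $i$ listens to position $i-1$ with weight $1$.
- If $\kappa\ge2$, each position $1\le i<k$ also listens to position $k$ with weight $\kappa-1$.
- Every follower off the path listens to position $k$ with weight $\kappa$.

All weights are at least $1$, all in-degrees are at most $\kappa$, and the depth is $k+1\le\ell$. Hence the graph is admissible.

*The switching rule.* At each positive multiple of $\tau$, positions $1,\dots,s$ become block $1$, and position $i>s$ becomes position $i-s$. Block $j<n$ becomes block $j+1$, and block $n$ fills positions $k-s+1,\dots,k$. Spare followers stay spare. The same permutation of roles is used each time, so the signal is periodic.

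*A comparison function.* Let $t'\in[0,\tau)$ be the time since the last multiple of $\tau$. Assign to each follower the value

$$g=\begin{cases}r^{-i}\,\mathrm e^{(r-\nu+\delta)t'}&\text{in position }i,\\[2pt] r^{s-1}\,\mathrm e^{-(\kappa-\delta)((j-1)\tau+t')}&\text{in block }j,\\[2pt] 0&\text{if it is spare.}\end{cases}$$

Assign the value $1$ to the leader, and write $g_{[i]}$ for the value in position $i$. Since $\mathrm e^{(r-\nu+\delta)\tau}=r^s$,

$$g_{[i-1]}\le r\,g_{[i]}\quad(1\le i\le k),\qquad \kappa g_{[k]}\le\kappa r^{s-k}=\delta.\tag{11}$$

Between switches, every follower $i$ satisfies

$$-\dot g_i+\sum_{j=0}^Na_{ij}(g_j-g_i)+\delta g_i\le\delta.\tag{12}$$

Indeed, in position $i$ the sum equals $g_{[i-1]}-\nu g_{[i]}+(\nu-1)g_{[k]}$, and this formula also holds for $i=k$. By (11), the left side of (12) is then at most $(\nu-1)g_{[k]}\le\delta$. Off the path, the left side equals $\kappa g_{[k]}\le\delta$.

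At a switch, no follower's value decreases. A follower in position $i$ ends the interval with the value $r^{s-i}$. This equals its new value if $i>s$, and is at most its new value $r^{s-1}$ if $i\le s$. The values of spare followers and of blocks $j<n$ are continuous. For block $n$, (10) and $b=\kappa-\nu$ give

$$(\kappa-\delta)sn\ge(\kappa-\delta)(N-J)\ge J(r-\nu+\delta),$$

that is, $(\kappa-\delta)n\tau\ge J\ln r$. Its final value is therefore at most $r^{s-1-J}=r^{-k}$, which is the smallest initial value on the path.

*Conclusion.* Let $y(t)=\mathrm e^{-\delta t}(\mathbf 1-g(t))$. By (2) and (12), $\dot y\le-Hy$ between switches. Moreover, $y$ jumps only downward and $y(0)\le\mathbf 1$. The comparison principle gives $\Phi(t,0)\mathbf 1\ge y(t)$. At a multiple of $\tau$, the entry of $y$ in position $1$ is $(1-1/r)\mathrm e^{-\delta t}$. ∎

The next theorem turns these constructions into lower bounds.

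**Theorem 2.** *Under Assumptions 3–4,*

$$\gamma_{\rm sw}\ge\max\Big\{\frac{c^{\lfloor\chi\rfloor-1}}{2\kappa},\ \Big(\nu\Big\lfloor\frac{N-1}m\Big\rfloor-1\Big)^m\Big\}.\tag{13}$$

*Proof.* For the first bound, let $J=\lfloor\chi\rfloor$. The case $J=0$ follows from $\gamma_{\rm sw}\ge N$. For $J\ge1$, take $s=1$ and

$$r=\frac{\kappa N-1}J-b,\qquad \delta=\kappa r^{1-J}.\tag{14}$$

Since $J\le N-1$, one has $r\ge\kappa-b=\nu$. Since $J\le\chi$, one also has $r\ge c-1/J>1$. If $\delta\le1/N$, then (10) holds, and Lemma 5 gives $\gamma_{\rm sw}\ge1/\delta$. If $\delta>1/N$, the same inequality follows from Lemma 4. By Bernoulli's inequality,

$$\frac1\delta\ge\frac{c^{J-1}}\kappa\Big(1-\frac1{Jc}\Big)^{J-1}\ge\frac{c^{J-1}}\kappa\Big(1-\frac1c\Big)\ge\frac{c^{J-1}}{2\kappa}.$$

For the second bound, now let $n=\lfloor(N-1)/m\rfloor$ and $r=\nu n-1$. By Lemma 4 it may be assumed that $r^m>N$. Then $r>1$ and $\delta:=r^{-m}<1/n$.

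Choose $m$ disjoint groups of $n$ followers, and a follower $o$ outside all of them. For $j=1,\dots,n$, define $H_j$ as follows.

- The $j$-th members of groups $1,\dots,m$, in this order, form a unit-weight path from the leader.
- Every other follower listens to the end of that path with weight $1$.
- If $\kappa\ge2$, every member of a group also listens to $o$ with weight $\kappa-1$.

These graphs have depth $m+1=\ell$, and $H_j\in\mathcal H$. Put $w_i=1-r^{-k}$ on group $k$, and $w_i=1$ outside the groups. Outside the groups, $(\bar Hw)_i=\delta=\delta w_i$. In group $k$,

$$(\bar Hw)_i=\frac{r^{1-k}}n+\Big(1-\frac1n\Big)\delta-\nu r^{-k}=\Big(1-\frac1n\Big)\delta-\frac{r^{-k}}n\le\delta w_i.$$

Lemma 4 completes the proof. ∎

*Remark 3.* Either $\chi$ is an integer or $c=c_*<3.6$. Theorems 1 and 2 therefore give

$$\frac{c^\chi}{8\kappa c}\le\gamma_{\rm sw}\le4c^\chi$$

for all $N$, $\ell$ and $\kappa$.

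For shallow networks, the remaining two bounds are sharper.

**Corollary 1.** *Under Assumptions 3–4, let $N\to\infty$. For fixed $\ell\ge2$ and $\kappa\ge1$, one has $\gamma_{\rm sw}=\Theta(N^{\ell-1})$, whereas $\gamma_{\rm fix}$ does not depend on $N$. If $\kappa\ge2$ and $\ell=o(\sqrt N)$, then*

$$\gamma_{\rm sw}=(1+o(1))\Big(\frac{\kappa N}{\ell-1}\Big)^{\ell-1}.$$

*Proof.* The statement about $\gamma_{\rm fix}$ follows from Proposition 1. Since $\lfloor(N-1)/m\rfloor\ge N/m-1$, (9) and (13) give, for large $N$,

$$\Big(1-\frac{2m^2}N\Big)\Big(\frac{\nu N}m\Big)^m\le\gamma_{\rm sw}\le\mathrm e^{m^2/N}\Big(\frac{\kappa N}m\Big)^m.$$

Both claims follow, because $\nu=\kappa$ for $\kappa\ge2$. ∎

#### 3) The threshold $\kappa=\mathrm e$

The next theorem answers Problem 1 for the full graph class of [6].

**Theorem 3.** *Let Assumptions 3–4 hold with $\ell=N$.*

*(a) If $1\le\kappa<\mathrm e$, then*

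$$\frac{\beta^N}{52}\le\gamma_{\rm sw}\le4\beta^N.$$

*For each such $\kappa$, the ratio $\gamma_{\rm sw}/\gamma_{\rm fix}$ grows exponentially with $N$.*

*(b) If $\kappa\ge\mathrm e$, then $\gamma_{\rm sw}=\gamma_{\rm fix}=1/\lambda_N$ for every $N\ge2$. Every signal satisfies $\|\Phi(t,0)\|\le N\mathrm e^{-\lambda_Nt}$.*

*Proof.* (a) The upper bound is part of Theorem 1. Since $\nu<\mathrm e\le c_*$, one has $\chi_*<N$, and so $\lfloor\chi\rfloor=\lfloor\chi_*\rfloor$. Recall that $c\ge c_*$, with equality if $\chi<1$. Theorem 2 thus gives

$$\gamma_{\rm sw}\ge\frac{c_*^{\chi_*-2}}{2\kappa}=\frac{\beta^N}{2\kappa c_*^2}.$$

The denominator is below $4(3.6)^2<52$ for $\kappa<2$, and below $2\mathrm e^3<52$ for $2\le\kappa<\mathrm e$. In the first range, $\gamma_{\rm fix}=1$ and $\beta>1$. In the second, $\gamma_{\rm fix}\le\kappa^N$ and $\beta=\mathrm e^{\kappa/\mathrm e}>\kappa$.

(b) An inequality valid for all $\kappa\ge2$ and $R>N$ is derived first. Put $q_0=1/R$ and $q_{\max}=\max_{i\ge1}q_i$, so that $q_{\max}\ge1/N>q_0$. Separate one unit of weight on each parent edge, and use $\kappa-d_i\ge(\kappa-d_i)q_i/q_{\max}$. This gives

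$$\sigma+R\omega=\sum_{i=1}^N\Big(\kappa-d_i+\sum_{j=0}^Na_{ij}\frac{q_i}{q_j}\Big)\ge\sum_{i=1}^N\frac{q_i}{q_{\pi(i)}}+\frac{\kappa-1}{q_{\max}}.$$

In the last sum, keep only the $h\le N$ terms along the parent path from a maximizing follower to the leader. The $h+1$ terms left on the right side have product $R(\kappa-1)$. Applying AM–GM, averaging over time, and using (7) gives

$$(R-N)\,\bar\omega\ge\min_{1\le h\le N}(h+1)\big(R(\kappa-1)\big)^{1/(h+1)}-\kappa N,\tag{15}$$

where $h$ ranges over integers.

Now let $\kappa\ge\mathrm e$, and write $r=r_N$, $\lambda=\lambda_N$ and $z=(1+1/N)^N$. It is claimed that $r\ge z$. For $N\ge2$, one has $z\ge9/4$ and

$$\ln z\le1-\frac1{2N}+\frac1{3N^2}\le1-\frac1{3N},$$

so $\mathrm e-z\ge z/(3N)$. Since $(\kappa-z)/(\kappa-1)$ increases with $\kappa$,

$$\frac{(\kappa-z)z^N}{\kappa-1}\ge\frac{(\mathrm e-z)z^N}{\mathrm e-1}\ge\frac{(9/4)^{N+1}}{3N(\mathrm e-1)}>1.$$

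The last expression exceeds $1.1$ at $N=2$ and increases with $N$. Thus $P_N(z)>0$, which proves the claim.

Choose $R=r/\lambda$. By (5), $R>N$ and $R(\kappa-1)=r^{N+1}$. The term with $h=N$ in (15) is $(N+1)r$. For $h<N$, put $y=(N+1)/(h+1)\ge1+1/N$. The function $y^{1/(y-1)}$ is decreasing, so $y^{1/(y-1)}\le z\le r$. Consequently,

$$(h+1)r^y\ge(h+1)yr=(N+1)r.$$

The right side of (15) therefore equals $(N+1)r-\kappa N=r-N\lambda=(R-N)\lambda$. Hence $\bar\omega\ge\lambda$, and (7) gives the stated decay. Together with $\gamma_{\rm sw}\ge\gamma_{\rm fix}=1/\lambda$, this proves (b). ∎

*Remark 4.* The constant $\mathrm e$ has a simple interpretation for $\kappa\ge2$. By (7) and (8), the ratios $\xi_k$ sum to at most $\kappa N$ on average, and slow decay requires their product to be large. A product with a given sum is largest when its factors are close to $\mathrm e$. This calls for about $\kappa N/\mathrm e$ layers, which leaves a positive fraction of the followers free to wait off the path exactly when $\kappa<\mathrm e$.

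### C. Dwell-time case

Let $\gamma_\tau$ be defined like $\gamma_{\rm sw}$, using only signals whose switches are at least $\tau$ apart. In the time scale of (4), this is a dwell time of $\tau/(\mu\varepsilon_1)$. The last theorem locates the dwell time at which the exponential gap closes.

**Theorem 4.** *Let Assumptions 3–4 hold with $\ell=N$, and fix $\kappa\in[1,\mathrm e)$.*

*(a) If $\tau=o(N)$ as $N\to\infty$, then $\gamma_\tau=\beta^{N+o(N)}$.*

*(b) If $\tau\ge4N$, then $\gamma_\tau\le32\,\gamma_{\rm fix}$.*

*Proof.* (a) Clearly $\gamma_\tau\le\gamma_{\rm sw}\le4\beta^N$. For the lower bound, take $J=\lfloor\chi_*\rfloor$, $r$ as in (14), and $s=\lfloor6\tau\rfloor+1$. Then $r\ge\nu$, $r\to c_*$ and $s=o(N)$. For large $N$, it follows that $2\le r\le4$, $2s-1\le J$, and

$$\delta=\kappa r^{2s-1-J}=\beta^{-N+o(N)}\le1/N.$$

Thus Lemma 5 applies. The switches of its signal are at least $s\ln2/4\ge\tau$ apart, so $\gamma_\tau\ge1/\delta$.

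(b) It suffices to prove

$$\|\mathrm e^{-Ht}\|\le\mathrm e^{-t/(32\gamma_{\rm fix})}\qquad(H\in\mathcal H,\ t\ge4N).\tag{16}$$

Indeed, (16) can be multiplied over the intervals between switches. The first and last intervals may be short, but their transition matrices have norm at most $1$, so they affect only the constant.

If $\kappa<2$, put $w_i=2^k$ on layer $k\ge1$. Then $Hw\ge w/2$, and (3) gives $\|\mathrm e^{-Ht}\|\le2^N\mathrm e^{-t/2}\le\mathrm e^{-t/4}$ for $t\ge4N$.

If $\kappa\ge2$, the matrix $W=I-H/\kappa$ describes a random walk absorbed at the leader. Each step can be generated by first tossing an independent coin with success probability $1/\kappa$, where success sends the walk to the parent. Any $N$ consecutive successes force absorption. For $j=1,\dots,N$, consider the event that toss $j$ fails and the next $N$ tosses succeed. These events are disjoint, and each has probability at least $\kappa^{-N}/2$. Hence $\|W^n\|\le1-N\kappa^{-N}/2$ for $n\ge2N$.

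For $t_0=4N/\kappa$, the matrix $\mathrm e^{-Ht_0}$ is the expectation of $W^n$, with $n$ a Poisson variable of mean $4N$. By Chebyshev's inequality, $n\ge2N$ with probability at least $1-1/N\ge1/2$. Thus $\|\mathrm e^{-Ht_0}\|\le1-N\kappa^{-N}/4$. For $t\ge t_0$, one has $\lfloor t/t_0\rfloor\ge t/(2t_0)$, and so

$$\|\mathrm e^{-Ht}\|\le\exp(-t\kappa^{1-N}/32).$$

Proposition 1 now gives (16). ∎

## V. NUMERICAL EXAMPLES

The numbers in this section are evaluations of the formulas above.

Consider first the example of [6], where $N=4$, $\varepsilon_1=2$, $\varepsilon_2=4$ and $\alpha=1$. Condition (1) requires $\mu>128$. Proposition 1 gives $\gamma_{\rm fix}\approx13.805$, so every $\mu\le6.90$ fails on some fixed graph. With $R=2.6^4$, the minimum in (15) is $10.4$, attained at $h=3$. This yields $\gamma_{\rm sw}<17.38$. Hence $\mu=8.69$ suffices under arbitrary switching.

Next, let $N=20$ and $\varepsilon_1=\varepsilon_2=\alpha=1$. Every graph is a unit-weight tree, all eigenvalues of every $H$ equal $1$, and any $\mu>1$ works for a fixed graph. Lemma 5 applies with $s=1$, $J=7$ and $r=19/7$, and gives $1/\delta=(19/7)^6>399$. Its graph is a path of seven followers with thirteen leaves attached at the far end. When the roles are rotated at intervals $\tau/\mu$, where $\tau\approx0.58$, the observer is unstable for every $\mu\le399$.

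Table I compares the normalized gains for $N=100$. The first two lower bounds on $\gamma_{\rm sw}$ are the values $1/\delta$ from (14).

**TABLE I. Normalized gains for $N=100$**

| $\kappa$ | $\ell$ | $\gamma_{\rm fix}$ | $\gamma_{\rm sw}$ | $N(2\kappa)^{N-1}$ in (1) |
|---|---|---|---|---|
| 1 | 100 | $1$ | $2.3\times10^{15}$ to $3.8\times10^{16}$ | $6.3\times10^{31}$ |
| 2 | 100 | $1.3\times10^{30}$ | $1.1\times10^{31}$ to $3.6\times10^{32}$ | $4.0\times10^{61}$ |
| 3 | 100 | $2.6\times10^{47}$ | equal to $\gamma_{\rm fix}$ | $1.1\times10^{79}$ |
| 2 | 4 | $13.8$ | $2.7\times10^{5}$ to $3.1\times10^{5}$ | $4.0\times10^{61}$ |

## VI. CONCLUSION

The least coupling gain of the linear distributed observer has been studied for an exponentially unstable leader and arbitrary switching among leader-rooted graphs with bounded Laplacian entries. The base $2\kappa$ in the gain of [6] can be lowered to $\mathrm e^{\kappa/c_*}$ for $\kappa<2$, to $\mathrm e^{\kappa/\mathrm e}$ for $2\le\kappa<\mathrm e$, and to $\kappa$ for $\kappa\ge\mathrm e$. None of these bases can be lowered further. For $\kappa<\mathrm e$, even the exact worst-case eigenvalue underestimates the required gain exponentially. A fixed depth bound makes the gain polynomial in $N$, but not independent of $N$.

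The lower bounds concern controller (4) with one constant gain, and the signals behind them switch faster as that gain increases. For $\kappa<\mathrm e$, the exact constant in front of $\beta^N$ and the exponent for dwell times that are small multiples of $N$ are left open.

## REFERENCES

[1] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Transactions on Automatic Control*, vol. 57, no. 4, pp. 1062–1066, 2012.

[2] Y. Su and J. Huang, "Cooperative output regulation with application to multi-agent consensus under switching network," *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, vol. 42, no. 3, pp. 864–875, 2012.

[3] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[4] X. Li, M. Z. Q. Chen, H. Su, and C. Li, "Distributed bounds on the algebraic connectivity of graphs with application to agent networks," *IEEE Transactions on Cybernetics*, vol. 47, no. 8, pp. 2121–2131, 2017.

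[5] T. Zaccherini, S. Liu, and D. V. Dimarogonas, "Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies," arXiv:2610.28094, 2026.

[6] P. Ren, Y. Hao, Z. Sun, Q. Wang, and G. Chen, "Data-driven cooperative output regulation of continuous-time multi-agent systems with unknown network topology," arXiv:2409.12824, 2024.

[7] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[8] M. Cao, A. S. Morse, and B. D. O. Anderson, "Reaching a consensus in a dynamically changing environment: Convergence rates, measurement delays, and asynchronous events," *SIAM Journal on Control and Optimization*, vol. 47, no. 2, pp. 601–623, 2008.

[9] D. Angeli and P.-A. Bliman, "Tight estimates for convergence of some non-stationary consensus algorithms," *Systems & Control Letters*, vol. 57, 2008; arXiv:0706.0630.

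[10] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world (cover time of a simple random walk on evolving graphs)," in *Proc. ICALP*, 2008, pp. 121–132.

[11] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Transactions on Automatic Control*, vol. 58, 2013; arXiv:1104.0454.

[12] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proceedings of the National Academy of Sciences*, vol. 72, no. 3, pp. 780–783, 1975.

[13] J. Mierczyński, "Lower estimates of top Lyapunov exponent for cooperative random systems of linear ODEs," *Proceedings of the American Mathematical Society*, vol. 143, pp. 1127–1135, 2015.
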